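\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathrm{ind}}

\begin{document}

\begin{center}
{\Large\textbf{Heavy-Traffic Mean Waiting Times in Discrete-Time
Priority Queues with Pairwise Independent Arrival Streams}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract}

\noindent
Takine obtained explicit mean waiting times for discrete-time priority
queues fed by $K$ mutually independent batch Markovian streams with
geometric idle periods. We determine how far the mean waiting time of
the lowest class can exceed this formula in heavy traffic when the
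streams are only pairwise independent. For bounded batch sizes and
service times, the factor is at most $(4/(3\pi^2)+o(1))\ln^2K$, where
the heavy-traffic limit is taken first and $K\to\infty$ afterwards.
This factor is attained, even under three-wise independence, whenever
services take one slot and the streams have equal asymptotic
variances. Identical Bernoulli streams are an example. Under four-wise
independence the factor is bounded. We also show that at every load,
the formula for Bernoulli streams with one-slot services can fail even
though any $K-1$ of the streams are independent.

\bigskip

\noindent\textbf{Keywords}

\noindent
discrete-time queue, priority, mean waiting time, pairwise
independence, heavy traffic, Rademacher--Menshov inequality

\section{Introduction}

Mean delays are seldom available in closed form when arrivals are
correlated in time. Among the exceptions are discrete-time
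single-server queues whose sources have geometric idle periods and
supply work in every slot of an active period
\cite{Dupu94,Neut90,Taki03,Vite86}. Takine \cite{Taki26} recently
extended this line of work to preemptive-resume and nonpreemptive
priority queues with $K$ classes. The first of the three assumptions
identified there as essential is the mutual independence of the
streams. The formulae suggest that less might suffice. They rest on
the mean unfinished work, which depends on the fluctuations of the
input through a sum of variances, and variances add under pairwise
independence.

We therefore keep the law of each stream exactly as in \cite{Taki26}
and require only that any $d$ of the $K$ streams be independent. Let
$R_d$ be the largest ratio, in the heavy-traffic limit, of the mean
waiting time of class $K$ to the value given in \cite{Taki26}. For
bounded batch sizes and service times, our main result is
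\[
R_3\le R_2\le\frac{4}{3\pi^2}\ln^2K+O(\ln^{3/2}K).
\]
When services take one slot and the streams have equal asymptotic
variances, we construct examples which give the matching bound
\[
R_3\ge\Big(\frac{4}{3\pi^2}-o(1)\Big)\ln^2K .
\]
The formula thus does not extend to pairwise or three-wise independent
streams, even up to a constant factor. By comparison, $R_1=K$ for the
same streams, while $R_4$ is bounded by an absolute constant. Two
further results concern exactness at a fixed load, with one-slot
services. Pairwise independence does suffice if the past of the other
streams never helps to predict a stream. Without this condition, even
$(K-1)$-wise independence does not.

Dependent flows are commonly treated by H\"older's inequality or under
negative dependence \cite{Niko19}. The closest results on limited
independence that we know come from other fields. Linear probing is a
cyclic queue with one customer per key. At a fixed load, its mean cost
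per key can be logarithmic in the table size under pairwise
\cite{Pagh09} and three-wise \cite{Patr16} independence, and it is
bounded under four-wise independence. Narayanan \cite{Nara22} showed
that an $n$-step walk with pairwise or three-wise independent steps
can have mean maximum of order $\sqrt n\ln n$, the order in the
theorem of Rademacher \cite{Rade22} and Menshov \cite{Mens23}. A
threshold between three and four is thus familiar. In those problems,
however, the logarithm is that of a finite horizon. Here the horizon
is infinite, every stream retains its whole law, and the problem is to
find the growth in the number of streams and its constant.

Our examples use the logarithmic profile of Menshov's construction,
which also appears in \cite{Nara22}. We make approximate independence
exact by mixing in a correcting distribution, an idea used for example
in \cite{ODon18}. A single profile gives the constant $1/\pi^2$. The
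factor $4/3$ arises because profiles of very different heights can be
placed in disjoint frequency bands. The upper bound comes from an
identity which relates the mean unfinished work to the covariance of
the input with the remaining busy period.

Section~\ref{sec:model} gives the model. Section~\ref{sec:work}
studies the unfinished work and reduces the problem to one about
Brownian motions. The upper and lower bounds are proved in
Sections~\ref{sec:upper} and \ref{sec:lower}.
Section~\ref{sec:special} treats the other values of $d$ and Bernoulli
streams.

We write $L=\ln K$ and $x^+=\max(x,0)$. The $L^p$ norm of a random
variable or a function is $\|\cdot\|_p$, and
$\hat f(\omega)=\int f(t)e^{-\ii\omega t}dt$. The letter $C$ denotes a
finite constant which may change from line to line.

\section{Model}\label{sec:model}

Let $K\ge2$ and $\K=\{1,\ldots,K\}$. The $k$th stream is a stationary
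sequence $\{(A_{k,n},S_{k,n})\}_{n\in\mathbb Z}$, where $A_{k,n}$ is
the number of class $k$ arrivals in slot $n$. Each stream, taken
alone, is of the type considered in \cite{Taki26}.

\begin{assumption}\label{as:stream}
$\{S_{k,n}\}$ is an irreducible Markov chain on $\{0,\ldots,M_k\}$,
where $M_k\ge1$. Given the history of the $k$th stream up to slot
$n-1$, the law of $(A_{k,n},S_{k,n})$ is determined by $S_{k,n-1}$.
Moreover, $A_{k,n}=0$ if and only if $S_{k,n}=0$.
\end{assumption}

Let $B_{k,n}$ be the total service time of these $A_{k,n}$ customers,
and put
\[
\rho_k=\E[B_{k,n}],\qquad
\sigma_k^2=\lim_{n\to\infty}\frac1n
\mathrm{Var}[B_{k,1}+\cdots+B_{k,n}].
\]
We write $B_n$, $\rho$ and $\sigma^2$ for the sums of $B_{k,n}$,
$\rho_k$ and $\sigma_k^2$ over $k\in\K$.

\begin{assumption}\label{as:service}
Service times are positive integers, identically distributed within
each class, and independent of one another and of the collection of
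all streams. Batch sizes and service times are at most a constant $b$,
and $\varepsilon=1-\rho>0$.
\end{assumption}

These two assumptions are always in force. A \emph{coupling} is a
jointly stationary process whose components are the given streams. It
is \emph{$d$-wise independent} if any set of at most $d$ entire
streams is mutually independent.

The unfinished work satisfies $X_n=(X_{n-1}-1)^++B_n$. Each stream
obeys the law of large numbers, so under every coupling this recursion
has the unique stationary solution
\begin{equation}\label{eq:loynes}
X_n=1+\sup_{m\ge1}\sum_{j=n-m+1}^{n}(B_j-1).
\end{equation}
Smaller class indices have higher priority, and each class is served
in order of arrival. The discipline is preemptive-resume or
nonpreemptive, and all results hold for both. Let $W_k$ be the time
from the arrival of a typical class $k$ customer to the start of its
service. We write $W_k^{\ind}$ for $W_k$ under mutual independence, so
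that $\E[W_k^{\ind}]$ is the quantity computed in \cite{Taki26}.

For the heavy-traffic results we fix $K$ and consider a family of
models indexed by $\varepsilon\downarrow0$.

\begin{assumption}\label{as:heavy}
The $M_k$ and $b$ do not depend on $\varepsilon$. As
$\varepsilon\downarrow0$, the conditional laws in
Assumption~\ref{as:stream} and the service time distributions
converge, the limiting chains are irreducible, and $\sigma^2$ stays
bounded away from zero.
\end{assumption}

Each $\rho_k$ then has a positive limit. We will see that each
$\sigma_k$ converges as well. The family is called \emph{balanced} if
all services take one slot and the limits of the $\sigma_k$ are equal.
For instance, $K$ Bernoulli streams of rate $(1-\varepsilon)/K$ with
one-slot services form a balanced family. We define
\[
R_d=\limsup_{\varepsilon\downarrow0}\ \sup\
\frac{\E[W_K]}{\E[W_K^{\ind}]},
\]
where, for each $\varepsilon$, the supremum is over all $d$-wise
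independent couplings.

\section{Unfinished work and its heavy-traffic limit}\label{sec:work}

\subsection{The mean amount of unfinished work}

By irreducibility, there is a unique function $u_k$ with $u_k(0)=0$
and
\[
\E[B_{k,n}+u_k(S_{k,n})\mid S_{k,n-1}=i]=\rho_k+u_k(i),
\qquad i=0,\ldots,M_k.
\]
The variables
\begin{equation}\label{eq:xi}
\xi_{k,n}=B_{k,n}-\rho_k+u_k(S_{k,n})-u_k(S_{k,n-1})
\end{equation}
are bounded martingale differences for the history of class $k$, and
$\sigma_k^2=\E[\xi_{k,n}^2]$. Under Assumption~\ref{as:heavy}, $u_k$
and $\sigma_k$ converge, so the bound on $\xi_{k,n}$ is uniform for
small $\varepsilon$.

Call a coupling \emph{nonanticipating} if, for every $k$, the law of
$(A_{k,n},S_{k,n})$ given the history of \emph{all} streams up to slot
$n-1$ is still determined by $S_{k,n-1}$. For such couplings the usual
second-moment argument applies.

\begin{theorem}\label{th:exact}
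Under a pairwise independent nonanticipating coupling, $\E[X_0]$ is
the same as under mutual independence. If services take one slot, then
$\E[W_k]=\E[W_k^{\ind}]$ for all $k\in\K$.
\end{theorem}

\begin{proof}
Azuma's inequality, applied to each class in (\ref{eq:loynes}), shows
that $\E[X_0^2]<\infty$. Put $Y_n=X_n+\sum_ku_k(S_{k,n})$. Then
\[
Y_n=Y_{n-1}+\one(X_{n-1}=0)-\varepsilon+\sum_{k\in\K}\xi_{k,n}.
\]
Taking means gives $\Pr(X_0=0)=\varepsilon$. The last sum has mean
zero given the joint past, and its variance is $\sigma^2$ by pairwise
independence. Also, $X_n=0$ implies $Y_n=0$ by
Assumption~\ref{as:stream}. Squaring and taking means therefore yields
\[
\E[X_0]=\frac{\rho}{2}+\frac{\sigma^2}{2\varepsilon}
-\sum_{k\in\K}\E[u_k(S_{k,0})],
\]
which depends only on the individual streams. With one-slot services,
we apply this to the first $k$ streams. By Little's law, their mean
unfinished work is $\sum_{\ell\le k}\rho_\ell(\E[W_\ell]+1)$, and
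these sums determine every $\E[W_k]$.
\end{proof}

\subsection{Reduction to Brownian motions}

In this subsection Assumption~\ref{as:heavy} holds, and $\sigma_k$ and
$\sigma$ denote the limiting values. For a continuous function $z$ on
$\mathbb R$ with $z(0)=0$, let
\[
\Phi(z)=\sup_{t\ge0}\{-z(-t)-t\}.
\]
Weak convergence of processes refers to uniform convergence on compact
sets.

\begin{lemma}\label{lem:Phi}
If a continuous process $Z$ with $Z(0)=0$ satisfies
\begin{equation}\label{eq:max}
\Big\|\sup_{0\le t\le T}|Z(-t)|\Big\|_4\le C_0\sqrt T,\qquad T\ge1,
\end{equation}
then $\E[\Phi(Z)]\le C_0+8C_0^4$. If processes $Z^{(i)}$ satisfy
(\ref{eq:max}) with a common $C_0$ and converge weakly to $Z$, then
$\E[\Phi(Z^{(i)})]\to\E[\Phi(Z)]$.
\end{lemma}

\begin{proof}
Let $\Phi_T$ be the supremum restricted to $t\le T$. Since
$(x-y)^+\le x^4/y^3$ for $x\ge0$ and $y>0$,
\[
0\le\E[\Phi(Z)-\Phi_T(Z)]
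\le\sum_{j\ge0}
\E\Big[\Big(\sup_{0\le t\le2^{j+1}T}|Z(-t)|-2^jT\Big)^+\Big]
\le\frac{8C_0^4}{T}.
\]
The first claim is the case $T=1$. For the second, $\Phi_T$ is
continuous, the $\Phi_T(Z^{(i)})$ are bounded in $L^4$, and
(\ref{eq:max}) passes to the limit. We let $i\to\infty$ and then
$T\to\infty$.
\end{proof}

Let $Z_k^\varepsilon$ be the piecewise linear process with
$Z_k^\varepsilon(0)=0$ whose increment over
$[(n-1)\varepsilon^2,n\varepsilon^2]$ is
$\varepsilon(B_{k,n}-\rho_k)$, and let
$Z^\varepsilon=\sum_kZ_k^\varepsilon$. The conditional variance of
$\xi_{k,n}$ is a function of $S_{k,n-1}$, and its averages over
$t/\varepsilon^2$ slots tend to $\sigma_k^2$ in probability. By the
martingale functional central limit theorem, $Z_k^\varepsilon$
converges weakly to $\sigma_k$ times a standard Brownian motion. The
inequalities of Doob and Azuma give (\ref{eq:max}) for each
$Z_k^\varepsilon$. By Minkowski's inequality, $Z^\varepsilon$
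satisfies (\ref{eq:max}) with a constant which depends on neither
$\varepsilon$ nor the coupling.

\begin{lemma}\label{lem:wait}
Uniformly over all couplings, as $\varepsilon\downarrow0$,
\[
\rho_K\E[W_K]=\E[X_0]+O(1)
=\varepsilon^{-1}\E[\Phi(Z^\varepsilon)]+O(1).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:loynes}),
$|\varepsilon X_0-\Phi(Z^\varepsilon)|\le\varepsilon$, which gives the
second equality. Let $X_n'$ be the unfinished work in the queue
without class $K$. The same scaling with $\varepsilon+\rho_K$ in place
of $\varepsilon$, together with Lemma~\ref{lem:Phi}, gives
$\E[X_0']=O(1)$.

During a run of slots in which work of classes $1$ to $K-1$ is
present, class $K$ receives at most $b$ slots of service. The
unfinished work of those classes is therefore at most $X_n'+b$. At
most one class $K$ customer has started its service, and it
contributes at most $b$. Finally, the event that a customer is still
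waiting is independent of its own service time. By Little's law, the
waiting class $K$ customers thus carry mean work $\rho_K\E[W_K]$.
\end{proof}

A \emph{Brownian coupling} is a vector $(Z_1,\ldots,Z_K)$ of two-sided
standard Brownian motions whose increments are jointly stationary. It
need not be jointly Gaussian. Put $a_k=\sigma_k/\sigma$, so that
$\sum_ka_k^2=1$, and let
\begin{equation}\label{eq:Z}
Z=\sum_{k\in\K}a_kZ_k .
\end{equation}

\begin{lemma}\label{lem:reduce}
(a) Along any sequence of $d$-wise independent couplings with
$\varepsilon\to0$, the ratio $\E[W_K]/\E[W_K^{\ind}]$ is bounded, and
each of its limit points equals $2\E[\Phi(Z)]$ for some $d$-wise
independent Brownian coupling.

(b) If the family is balanced, then for every $d$-wise independent
Brownian coupling there are $d$-wise independent couplings along which
the ratio tends to $2\E[\Phi(Z)]$.
\end{lemma}

\begin{proof}
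(a) The vectors $(Z_k^\varepsilon)_{k\in\K}$ are tight because their
components are. A weak limit has stationary increments and $d$-wise
independent components. It can be written as
$(\sigma_k\tilde Z_k)_{k\in\K}$ for a $d$-wise independent Brownian
coupling, where we add an independent $\tilde Z_k$ if $\sigma_k=0$.
With $Z_k(t)=\tilde Z_k(\sigma^2t)/\sigma$ we have
$\Phi(\sum_k\sigma_k\tilde Z_k)=\sigma^2\Phi(Z)$. Under mutual
independence $Z$ is a standard Brownian motion, and $\E[\Phi(Z)]=1/2$.
Lemmas~\ref{lem:Phi} and \ref{lem:wait} now give (a).

(b) We first join a single stream $k$ to an i.i.d.\ standard normal
sequence $\{N_n\}$. Divide the slots into blocks of length
$m=\lceil1/\varepsilon\rceil$, and let $Y_i$ be the sum of
$\xi_{k,n}/(\sigma_k\sqrt m)$ over block $i$. Given the past, $Y_i$
has mean zero, and its law depends only on the state preceding the
block. For each state, this law tends to the standard normal law and
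has bounded fourth moment. The conditional quantile transform, with a
fresh uniform variable to split atoms, therefore gives a standard
normal $G_i$ which is independent of everything in earlier blocks and
satisfies $\E[(Y_i-G_i)^2]=o(1)$. The $Y_i-G_i$ are martingale
differences.

In block $i$, draw the $N_n$ as independent standard normals
conditioned to have sum $\sqrt m\,G_i$. Then shift both sequences by a
common offset, uniform on $\{0,\ldots,m-1\}$. The result is a
stationary joint law of the stream and an i.i.d.\ standard normal
sequence. For fixed $t>0$,
\begin{equation}\label{eq:close}
\Big\|Z_k^\varepsilon(t)-\sigma_k\varepsilon
\sum_{1\le n\le t/\varepsilon^2}N_n\Big\|_2\to0,
\end{equation}
because the complete blocks contribute $o(1)$ by orthogonality, and
the remaining terms contribute $O(\varepsilon\sqrt m)$. By
stationarity the same holds for negative times.

Given the Brownian coupling, put
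$N_{k,n}=[Z_k(n\varepsilon^2)-Z_k((n-1)\varepsilon^2)]/\varepsilon$.
Draw stream $k$ from its conditional law given $\{N_{k,n}\}_n$ under
the joint law just constructed, conditionally independently over $k$.
These conditional laws commute with the shift almost surely, so the
streams are jointly stationary. Any $d$ of them are built from
independent ingredients. By (\ref{eq:close}) and tightness,
$Z^\varepsilon$ converges weakly to $\sigma Z$. If we run this
construction with $\sigma Z_k(t/\sigma^2)$ in place of $Z_k(t)$, the
calculation in (a) gives the limit $2\E[\Phi(Z)]$.
\end{proof}

We also record a bound which uses no independence. Let
$a=\sum_ka_k\le\sqrt K$. Since $\Phi$ is convex,
\begin{equation}\label{eq:trivial}
2\E[\Phi(Z)]\le2\sum_{k\in\K}\frac{a_k}{a}\E[\Phi(aZ_k)]=a^2\le K .
\end{equation}

\section{The upper bound for pairwise independent streams}
\label{sec:upper}

Fix a pairwise independent Brownian coupling and weights $a_k\ge0$
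with $\sum_ka_k^2=1$, and define $Z$ by (\ref{eq:Z}). All constants in
this section are absolute. In view of (\ref{eq:trivial}) we may assume
that $K$ is large, and in particular that $L\ge4$.

For real $f\in L^2(\mathbb R)$, let $I(f)=\sum_ka_k\int f\,dZ_k$.
Pairwise independence and Minkowski's inequality give, respectively,
\begin{equation}\label{eq:I}
\|I(f)\|_2=\|f\|_2,\qquad
\|I(f)\|_p\le\sqrt{pK}\,\|f\|_2\quad(p\ge2).
\end{equation}
We define the unfinished work and the remaining busy period by
\[
V(t)=\sup_{u\le t}\{Z(t)-Z(u)-(t-u)\},\qquad
D(t)=\inf\{x\ge0:V(t+x)=0\}.
\]
These are stationary jointly with the increments of the $Z_k$. The
process $V$ is continuous, and $V(0)=\Phi(Z)$. Write $D=D(0)$ and
$m=1+\E[D]$.

\begin{lemma}\label{lem:identity}
We have $\E[D^2]\le CKLm<\infty$. If $\varphi$ runs through smooth
probability densities whose supports shrink to $\{0\}$, then
\[
\E[D\,I(\varphi)]\to\E[\Phi(Z)]+\E[D].
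\]
\end{lemma}

\begin{proof}
Let $\tau=\inf\{x\ge0:V(-x)=0\}$. Then $-\tau$ is the last minimizer
of $Z(u)-u$ over $u\le0$, so that
\begin{equation}\label{eq:tau}
-Z(-\tau)=\Phi(Z)+\tau .
\end{equation}
The events $\{\tau>x\}$ and $\{D(-x)>x\}$ both say that $V>0$ on
$[-x,0]$. Hence $\tau$ and $D$ have the same law.

By (\ref{eq:tau}), $\tau>x$ implies $\sup_{t\ge x}|Z(-t)|/t\ge1$.
Time inversion and Doob's inequality for each $Z_k$ show that this
supremum has $L^p$ norm at most $2\sqrt{pK/x}$ for $p\ge2$. Markov's
inequality with $p=x/(4eK)$ gives
\[
\Pr(D>x)\le e^{-x/(8eK)},\qquad x\ge8eK.
\]
Splitting at $x=24eKL$ yields $\E[D^2]\le24eKL\,\E[D]+C$.

Next let $Z_\varphi(t)=\int Z(u)\varphi(u-t)\,du$, so that
$Z_\varphi'(t)=I(\varphi(\cdot-t))$. By stationarity and Fubini's
theorem,
\[
\E[Z_\varphi(0)-Z_\varphi(-\tau)]
=\int_0^\infty\E[\one(D(-x)>x)Z_\varphi'(-x)]\,dx
=\E[D\,I(\varphi)].
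\]
When $\varphi$ is supported in $[-1,1]$, the variable on the left is
dominated by $2(\tau+2)\sup_u|Z(u)|/(1+|u|)$, a product of two
square-integrable variables. It converges to $-Z(-\tau)$, and
(\ref{eq:tau}) completes the proof.
\end{proof}

The next lemma splits this covariance according to the time scale $s$.

\begin{lemma}\label{lem:scale}
For each smooth, compactly supported probability density $\varphi$,
there are real functions $f_s$ $(s>0)$ with $\|f_s\|_2\le\sqrt s$ such
that
\[
\E[D\,I(\varphi)]=\frac1\pi\int_0^\infty\Gamma(s)\frac{ds}{s^2},
\qquad
\Gamma(s)=\E[(D(s)-D(0))I(f_s)].
\]
\end{lemma}

\begin{proof}
Define $\hat f_s(\omega)=(e^{-\ii\omega s}-1)\hat\varphi(\omega)/|\omega|$.
This is the transform of a real function. We use the identity
\begin{equation}\label{eq:pi}
\int_0^\infty|e^{\ii\omega s}-1|^2\frac{ds}{s^2}=\pi|\omega| .
\end{equation}
Since $|\hat\varphi|\le1$, Plancherel's theorem and (\ref{eq:pi}),
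with $s$ and $\omega$ interchanged, give $\|f_s\|_2^2\le s$.

By (\ref{eq:I}), there is $g\in L^2(\mathbb R)$ with
$\E[D\,I(f)]=\int gf$ for all $f$. Stationarity gives
$\E[D(s)I(f)]=\E[D\,I(f(\cdot+s))]$. Therefore
\[
\Gamma(s)=\frac1{2\pi}\int\overline{\hat g(\omega)}\,\hat\varphi(\omega)
\frac{|e^{\ii\omega s}-1|^2}{|\omega|}\,d\omega .
\]
As $\hat g\hat\varphi$ is integrable, Fubini's theorem and
(\ref{eq:pi}) give the result.
\end{proof}

We also split $D$ according to its size. For
$0\le\alpha<\beta\le\infty$, let $\ell(x)=(\min(x,\beta)-\alpha)^+$
and $\Delta_{\alpha,\beta}=\ell(D(s))-\ell(D(0))$.

\begin{lemma}\label{lem:layer}
For every $s>0$,
\begin{align*}
\E[|\Delta_{\alpha,\beta}|]&\le2s\Pr(D>\alpha),\\
\E[\Delta_{\alpha,\beta}^2]&\le2s\,\E[D\,\one(\alpha<D<\beta+s)],\\
\E[\Delta_{0,\beta}^2]&\le2\beta m .
\end{align*}
\end{lemma}

\begin{proof}
Since $D(s)\ge D(0)-s$, we have
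$-\Delta_{\alpha,\beta}\le s\,\one(\alpha<D<\beta+s)$. Since $D(s)$
and $D(0)$ have the same law,
\[
\E[|\Delta_{\alpha,\beta}|]=2\E[(-\Delta_{\alpha,\beta})^+],\qquad
\E[\Delta_{\alpha,\beta}^2]=2\E[\ell(D)(-\Delta_{\alpha,\beta})].
\]
The first two bounds follow because $0\le\ell(D)\le D$. For the third,
we use $-\Delta_{0,\beta}\le\beta$ instead.
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that every family satisfying
Assumptions~\ref{as:stream} to \ref{as:heavy} has
\[
R_2\le\frac{4}{3\pi^2}\ln^2K+C\ln^{3/2}K .
\]
\end{theorem}

\begin{proof}
We bound the integral in Lemma~\ref{lem:scale} uniformly in $\varphi$.
By (\ref{eq:I}) and the inequalities of Cauchy--Schwarz and H\"older,
every square-integrable $\Delta$ satisfies
\begin{align}
\E[|\Delta I(f_s)|]&\le\sqrt{s\,\E[\Delta^2]},\label{eq:CS}\\
\E[|\Delta I(f_s)|]&\le
\E[|\Delta|]^{1-2/L}\,\E[\Delta^2]^{1/L}\sqrt{LKs}.\label{eq:Holder}
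\end{align}

For $s\le1/K$, we apply (\ref{eq:Holder}) and Lemma~\ref{lem:layer} to
$\Delta_{0,\infty}$ and obtain
$|\Gamma(s)|\le2s^{3/2-1/L}m^{1/L}\sqrt{LK}$. For $s\ge K$,
(\ref{eq:CS}) and Lemma~\ref{lem:identity} give
$|\Gamma(s)|\le C\sqrt{sKLm}$. Since $K^{1/L}=e$,
\begin{equation}\label{eq:ends}
\Big(\int_0^{1/K}+\int_K^\infty\Big)|\Gamma(s)|\frac{ds}{s^2}
\le C\sqrt{Lm}.
\end{equation}

For $1/K<s<K$, let $\alpha=s/L$ and $\beta=L^2\sqrt{Ks}\ge s$, and
write
\[
D(s)-D(0)=\Delta_{0,\alpha}+\Delta_{\alpha,\beta}+\Delta_{\beta,\infty}.
\]
We use (\ref{eq:CS}) for the first two terms and (\ref{eq:Holder}) for
the third. By Lemma~\ref{lem:layer} and $\Pr(D>\beta)\le m/\beta$, the
third contributes at most
\[
\frac{2sm}{\beta}\Big(\frac{\beta^2}{2sm}\Big)^{1/L}\sqrt{LKs}
\le\frac{2sm}{L^{3/2}}(L^4K)^{1/L}\le\frac{Csm}{L^{3/2}} .
\]
Consequently
\begin{equation}\label{eq:middle}
\frac{|\Gamma(s)|}{s}\le\sqrt{\frac{2m}{L}}+\sqrt{2\mu(s)}
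+\frac{Cm}{L^{3/2}},
\end{equation}
where $\mu(s)=\E[D\,\one(s/L<D<2L^2\sqrt{Ks})]$.

The middle term determines the constant. Let $c=\ln(2L^2)$, and define
a measure $\nu$ on $\mathbb R$, of total mass at most $m$, by
\[
\nu(J)=\E[D\,\one(D>0,\ \ln(K/D)+3c\in J)].
\]
Put $w=\ln(K/s)+4c$. On the event in the definition of $\mu(s)$ we
have $w/2<\ln(K/D)+3c<w$, and so $\mu(s)\le\nu((w/2,w))$. Also
$0<w<2L'$, where $L'=L+2c$. Dividing $(0,2L')$ into dyadic intervals,
we obtain
\begin{align*}
\int_{1/K}^K\sqrt{2\mu(s)}\,\frac{ds}{s}
&\le\int_0^{2L'}\sqrt{2\nu((w/2,w))}\,dw\\
&=\int_{L'}^{2L'}\sum_{j\ge0}2^{-j}
\sqrt{2\nu((2^{-j-1}w,2^{-j}w))}\,dw
\le L'\sqrt{\frac{8m}{3}} .
\end{align*}
The last step is the Cauchy--Schwarz inequality: for fixed $w$ the
intervals are disjoint, and $\sum_{j\ge0}4^{-j}=4/3$.

We combine this with (\ref{eq:ends}), (\ref{eq:middle}) and
$\int_{1/K}^Kds/s=2L$. Lemmas~\ref{lem:identity} and \ref{lem:scale}
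then give
\[
\E[\Phi(Z)]+m-1\le
\Big(\frac{L}{\pi}\sqrt{\frac83}+C\sqrt L\Big)\sqrt m
+\frac{Cm}{\sqrt L}.
\]
Moving $m$ to the right-hand side and maximizing over $m$, we find
$\E[\Phi(Z)]\le2L^2/(3\pi^2)+CL^{3/2}$ for large $K$. The theorem
follows from Lemma~\ref{lem:reduce}(a).
\end{proof}

\section{The lower bound for three-wise independent streams}
\label{sec:lower}

We begin with normal variables whose sum owes almost all of its
variance to one rare event. In this section, constants and $o(1)$
terms refer to $K\to\infty$ and may depend on the fixed parameters
$\eta$ and $J$.

\begin{lemma}\label{lem:gauss}
Fix $0<\eta<1/2$. For all large $K$, there are three-wise independent
standard normal variables $G_1,\ldots,G_K$ and an event $\mathcal E$
such that, with $Y=K^{-1/2}\sum_kG_k$, $q=\Pr(\mathcal E)$ and
$\Lambda=\E[Y\mid\mathcal E]$,
\[
\frac{\sqrt K}{2L}\le\Lambda\le\frac{2\sqrt K}{L},\qquad
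1-\eta\le q\Lambda^2\le1 .
\]
\end{lemma}

\begin{proof}
Divide $\mathbb R$ into $Q$ intervals of normal probability $1/Q$,
with conditional means $\mu_1,\ldots,\mu_Q$. Fix $Q$ so large that
$\gamma=(\sum_i\mu_i^2/Q)^{1/2}$ satisfies $1-\eta<\gamma^2\le1$.
Given a random vector $\bm N$ of $Q$ nonnegative integers with sum
$K$, assign $N_i$ of the indices $k$ to interval $i$, uniformly at
random. Then draw the $G_k$ independently from the normal law
conditioned on the assigned intervals.

Given $\bm N$, the probability that three distinct indices receive
prescribed intervals is a polynomial of degree three in $\bm N$. Hence
the $G_k$ are three-wise independent standard normals as soon as
$\bm N$ has the same moments up to order three as the symmetric
multinomial law.

Let $\mathcal H$ be the subspace of $\mathbb R^Q$ whose coordinates
sum to zero, and put
\[
\bm x=\sqrt{Q/K}\,(N_i-K/Q)_{i\le Q}\in\mathcal H .
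\]
Call a point of $\mathcal H$ admissible if it arises from some
$\bm N$. We have $\E[Y\mid\bm N]=\gamma\langle\bm x,\bm u\rangle$,
where $\bm u=(\mu_i)_{i\le Q}/(\gamma\sqrt Q)$ is a unit vector in
$\mathcal H$. Any point of norm $o(\sqrt K)$ can be rounded to an
admissible point at distance $O(K^{-1/2})$.

Let $\bm m(\bm x)$ list the monomials of degrees one to three in
orthonormal coordinates on $\mathcal H$. Its multinomial mean
$\bm m_K$ converges to its standard normal mean $\bm m_\infty$. The
latter is an interior point of the convex hull of
$\bm m(\mathcal H)$. Otherwise a separating hyperplane would give a
nonconstant nonnegative polynomial with normal mean zero. Thus
$\bm m_\infty$ is interior to the convex hull of finitely many points
$\bm m(\bm x)$. Rounding these $\bm x$, we find $c>0$ such that, for
large $K$, every vector within distance $c$ of $\bm m_K$ is the mean
of $\bm m$ under some law on admissible points.

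Now let $\alpha=\sqrt K/L$ and $\beta=\sqrt{K/L}$. Let $y$ equal
$\alpha$ with probability $\alpha^{-2}$, equal $-\beta$ with
probability $\alpha\beta^{-3}$, and equal $0$ otherwise. Then
\[
\E[y]\to0,\qquad\E[y^2]=1+L^{-1/2},\qquad\E[y^3]=0.
\]
Let $\bm x'$ be independent of $y$, with independent symmetric $\pm1$
coordinates in an orthonormal basis of $\mathcal H\cap\bm u^\perp$.
Round $y\bm u+\bm x'$ to an admissible point, and call the resulting
law $P_0$. Rounding changes the mean of $\bm m$ by $O(K^{-1/2})$,
because second moments are bounded. The mean of $\bm m$ under $P_0$ is
therefore $\bm m_K+\bm e$, where $\bm e\to\bm 0$.

Choose a law $P_1$ on admissible points under which $\bm m$ has mean
$\bm m_K-c\bm e/|\bm e|$, and let $w=|\bm e|/(c+|\bm e|)$. (If
$\bm e=\bm 0$, no $P_1$ is needed.) The mixture $(1-w)P_0+wP_1$ has
exactly the required moments. Let $\mathcal E$ be the event that $P_0$
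is used and $y=\alpha$. Then $q=(1-o(1))\alpha^{-2}$ and
$\Lambda=\gamma\alpha+o(1)$. This gives all the bounds except
$q\Lambda^2\le1$, which follows from $\E[Y^2]=1$.
\end{proof}

We use these variables as the coefficients of a sampling series. Fix
an integer $J\ge1$. For $0\le j\le J$, let
$\delta_j=L^6K^{1-2^{1-j}}$. For $0\le j<J$, define the disjoint
frequency bands $\Omega_j$ and the even functions $\kappa_j$ by
\[
\Omega_j=\Big\{\omega:\frac{\pi}{\delta_{j+1}}<|\omega|<
\frac{\pi}{\delta_j}\Big\},\qquad
\kappa_j(t)=\frac1{2\pi}\int_{\Omega_j}
\frac{e^{\ii\omega t}}{|\omega|}\,d\omega .
\]
Then
\begin{equation}\label{eq:kappa}
|\kappa_j(t)|\le\kappa_j(0)=\frac{2^{-j}L}{\pi},\qquad
|\kappa_j(t)|\le1+\Big(\ln\frac{\delta_{j+1}}{|t|}\Big)^+ .
\end{equation}
The second bound holds because the integral of $(\cos u)/u$ over any
subinterval of $[1,\infty)$ is at most $2$ in absolute value.

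For $0\le j<J$ and $i\in\mathbb Z$, take independent copies
$(G_{1,j,i},\ldots,G_{K,j,i},Y_{j,i},\mathcal E_{j,i})$ of the objects
in Lemma~\ref{lem:gauss}. Put $t_{j,i}=(i+\Theta_j)\delta_j$, where
the offsets $\Theta_j$ are uniform on $[0,1)$. Let $Z_k^0$ $(k\in\K)$
be centered Gaussian processes with covariance
\begin{equation}\label{eq:cov}
\frac1{2\pi}\int_{\Omega}
\frac{(e^{\ii\omega t}-1)(e^{-\ii\omega t'}-1)}{\omega^2}\,d\omega,
\end{equation}
where $\Omega$ is the complement of the $J$ bands. The copies, the
offsets and the $Z_k^0$ are all mutually independent. Define
\begin{equation}\label{eq:construct}
Z_k(t)=Z_k^0(t)+\sum_{j=0}^{J-1}\sqrt{\delta_j}\sum_{i\in\mathbb Z}
G_{k,j,i}\big[\kappa_j(t_{j,i})-\kappa_j(t-t_{j,i})\big].
\end{equation}

\begin{lemma}\label{lem:construct}
Continuous versions of the processes (\ref{eq:construct}) form a
three-wise independent Brownian coupling, and $Z=K^{-1/2}\sum_kZ_k$
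satisfies
\[
\E[\Phi(Z)]\ge(1-\eta-o(1))\frac{L^2}{2\pi^2}\sum_{j=0}^{J-1}4^{-j}.
\]
\end{lemma}

\begin{remark}
The event $\mathcal E_{j,i}$ puts a narrow trough into the cumulative
input at time $t_{j,i}$. If its depth is $h$, the climb out of it
leaves a backlog of about $h$, which drains with area about $h^2/2$.
The proof adds up these areas.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:construct}]
We first condition on the offsets. Since $\hat\kappa_j$ vanishes
outside $[-\pi/\delta_j,\pi/\delta_j]$, Parseval's identity for
Fourier series on this interval gives
\[
\delta_j\sum_{i\in\mathbb Z}\kappa_j(t-t_{j,i})\kappa_j(t'-t_{j,i})
=\frac1{2\pi}\int_{\Omega_j}\frac{e^{\ii\omega(t-t')}}{\omega^2}\,d\omega .
\]
The series in (\ref{eq:construct}) thus converges in $L^2$, and $Z_k$
is centered Gaussian with covariance (\ref{eq:cov}) for
$\Omega=\mathbb R$. This is the covariance of standard Brownian
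motion. Any three of the $Z_k$ are conditionally independent. Their
conditional laws do not depend on the offsets, so they are independent
Brownian motions unconditionally. The uniform offsets make each marked
lattice stationary, and hence the increments are jointly stationary.

Put $h_j=\Lambda\sqrt{\delta_j}\,\kappa_j(0)$ and $r_j=q/\delta_j$. By
Lemma~\ref{lem:gauss} and (\ref{eq:kappa}),
\begin{equation}\label{eq:h}
h_j\asymp L^3K^{1-2^{-j}}=\frac{\delta_{j+1}}{L^3},\qquad
r_jh_j^2=q\Lambda^2\,\frac{4^{-j}L^2}{\pi^2},
\end{equation}
where $\asymp$ means equality up to constant factors. In particular,
$h_j/\delta_j\to\infty$, $L^2/h_j=O(1/L)$ and $r_jh_j=O(1/L)$.

Still conditioning on the offsets, call $(j,i)$ \emph{near} if
$-h_j\le t_{j,i}\le0$. There are at most $2h_j/\delta_j$ near pairs
with first index $j$. For a near pair, let $F_{j,i}$ be the event that
$\mathcal E_{j,i}$ occurs and that the event of no other near pair
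occurs. The $F_{j,i}$ are disjoint, and
\begin{equation}\label{eq:F}
q\ge\Pr(F_{j,i})\ge q\Big(1-2\sum_{l<J}r_lh_l\Big)=q(1-O(1/L)).
\end{equation}

Let $x=-t_{j,i}$. We compute $\E[-Z(-x)\mid F_{j,i}]$ from
(\ref{eq:construct}). The pair $(j,i)$ contributes
$h_j(1-\kappa_j(x)/\kappa_j(0))$. The processes $Z_k^0$ and the pairs
which are not near contribute zero. For any other near pair $(l,i')$,
\[
\E[Y_{l,i'}\mid F_{j,i}]=-\frac{q\Lambda}{1-q},
\]
so its contribution is at most $4qh_l$ in absolute value. Together
these contribute at most $8\sum_lr_lh_l^2=O(L^2)$. Since
$\Phi(Z)\ge-Z(-x)-x$,
\[
\E[\Phi(Z)\mid F_{j,i}]\ge
h_j-x-h_j\frac{|\kappa_j(x)|}{\kappa_j(0)}-CL^2 .
\]

We multiply by $\Pr(F_{j,i})$ and sum over the near pairs, using
$\Phi(Z)\ge0$ and (\ref{eq:F}). Averaging over $\Theta_j$ turns the
sum over $i$ into $\delta_j^{-1}\int_0^{h_j}dx$. Hence
\[
\E[\Phi(Z)]\ge\sum_{j<J}r_j\int_0^{h_j}
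\Big[\Big(1-\frac CL\Big)(h_j-x)
-h_j\frac{|\kappa_j(x)|}{\kappa_j(0)}-CL^2\Big]dx .
\]
By (\ref{eq:kappa}) and (\ref{eq:h}), the average of $|\kappa_j|$ over
$[0,h_j]$ is $O(\ln L)$. The right-hand side is therefore
$\sum_{j<J}r_jh_j^2\,(1/2-O(L^{-1}\ln L))$, and (\ref{eq:h}) completes
the proof.
\end{proof}

\begin{theorem}\label{th:main}
Uniformly over balanced families satisfying
Assumptions~\ref{as:stream} to \ref{as:heavy}, as $K\to\infty$,
\[
R_d=\Big(\frac{4}{3\pi^2}+o(1)\Big)\ln^2K,\qquad d=2,3.
\]
\end{theorem}

\begin{proof}
A balanced family has $a_k=K^{-1/2}$. Lemmas~\ref{lem:reduce}(b) and
\ref{lem:construct} give
\[
\frac{R_3}{L^2}\ge\frac{1-\eta-o(1)}{\pi^2}\sum_{j=0}^{J-1}4^{-j},
\]
where the $o(1)$ term does not depend on the family. Let
$K\to\infty$, and then $\eta\to0$ and $J\to\infty$. The reverse bound
follows from $R_3\le R_2$ and Theorem~\ref{th:upper}.
\end{proof}

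\section{Special cases}\label{sec:special}

\subsection{Arbitrary dependence and four-wise independence}

The other values of $d$ need only standard arguments. See
\cite{Nara22} for the corresponding fourth-moment bound for random
walks.

\begin{theorem}
Under Assumptions~\ref{as:stream} to \ref{as:heavy}, $R_1\le K$, with
equality for balanced families. For $d\ge4$ we have $R_d\le1+c_d$,
where $c_d$ is finite, depends only on $d$, and tends to zero as
$d\to\infty$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:reduce}. The first claim follows from
(\ref{eq:trivial}), which is an equality when $a_k=K^{-1/2}$ and
$Z_1=\cdots=Z_K$.

Under $d$-wise independence, the joint moments of $Z$ up to order $d$
are those of standard Brownian motion. For $d\ge4$, an increment over
an interval of length $t$ thus has fourth moment $3t^2$. We bound the
supremum by the sum over $j$ of the largest dyadic increment of length
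$2^{-j}T$, and obtain
\[
\Big\|\sup_{0\le t\le T}|Z(-t)|\Big\|_4
\le\sum_{j\ge0}(2^j\cdot3\cdot4^{-j}T^2)^{1/4}=C\sqrt T
\]
with $C$ absolute. Lemma~\ref{lem:Phi} now bounds $\E[\Phi(Z)]$. Along
any sequence of Brownian couplings with $d\to\infty$, with arbitrary
$K$ and weights, the processes $Z$ are tight by Kolmogorov's
criterion. They converge to standard Brownian motion by the method of
moments. Hence $2\E[\Phi(Z)]\to1$ by Lemma~\ref{lem:Phi}.
\end{proof}

\subsection{Queues with Bernoulli arrivals}

Suppose that each stream is an i.i.d.\ Bernoulli sequence and that
services take one slot. The examples can then be chosen within the
class of finite-state Markovian arrival processes.

\begin{theorem}
For such streams under Assumption~\ref{as:heavy}, $R_d$ is unchanged
if the supremum is restricted to couplings in which
$(A_{1,n},\ldots,A_{K,n})$ is a function of one irreducible finite
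Markov chain, whose size may depend on $\varepsilon$.
\end{theorem}

\begin{proof}
Given a $d$-wise independent coupling, concatenate independent copies
of its first $m$ slots and shift by a uniform offset. Any $d$ streams
are still independent Bernoulli sequences. The contents of the current
block and the position in it form an irreducible finite Markov chain.
As $m\to\infty$, the finite-dimensional laws converge to the original
ones. By (\ref{eq:loynes}), $X_0$ is an increasing limit of functions
of finitely many slots, so the lower limit of $\E[X_0]$ is at least
its original value. Lemma~\ref{lem:wait} completes the proof.
\end{proof}

Finally, no $d<K$ guarantees the exact formula, however light the
load.

\begin{theorem}
For any $K\ge2$ Bernoulli streams with positive rates, one-slot
services and $\rho<1$, there is a $(K-1)$-wise independent coupling
with $\E[W_K]>\E[W_K^{\ind}]$.
\end{theorem}

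\begin{proof}
We generate arrivals in blocks of $K+1$ slots. For
$\bm x\in\{0,1\}^K$, consider the block in which stream $1$ has $x_1$
arrivals in slot $1$, stream $k\ge2$ has $x_k$ arrivals in slot $k-1$,
and there are no other arrivals. Let $\theta>0$ be the smallest
probability of these $2^K$ blocks under mutual independence. If the
system is empty in the slot preceding a block, we add
$\theta\prod_k(2x_k-1)$ to the probability of block $\bm x$. All other
probabilities are those of mutual independence.

Summing over any one $x_k$ cancels the change. Given the past, any
$K-1$ streams therefore have their independent law in every block.
Each block $\bm x$, started from an empty system, leaves the system
empty in its last slot. The unfinished work at the ends of blocks is
thus the same Markov chain as under mutual independence. We take its
stationary version, which is zero with probability $1-\rho$, and shift
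the blocks by a uniform offset. This gives a $(K-1)$-wise independent
coupling.

Starting from an empty system, the sum of $X_n$ over block $\bm x$ is
\[
\sum_{k=1}^Kx_k+\sum_{j=2}^Kx_1x_2\cdots x_j .
\]
When this is multiplied by $\prod_k(2x_k-1)$ and summed over $\bm x$,
only the monomial $x_1\cdots x_K$ contributes, and it contributes $1$.
Hence $\E[X_0]$ increases by $\theta(1-\rho)/(K+1)$. The first $K-1$
classes are unaffected, so Little's law gives
\[
\E[W_K]=\E[W_K^{\ind}]+\frac{\theta(1-\rho)}{(K+1)\rho_K}.\qedhere
\]
\end{proof}

\end{document}
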